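# WHICH CONTROLS CAN REPLACE THE CYCLIC ORDER? NORM CONVERGENCE OF PROJECTIONS AND OF A DOUBLE INERTIAL EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic projections onto $m$ intersecting closed convex subsets of a real Hilbert space converge in norm from every starting point for some families of sets, and not for others. We show that this property of a family is unchanged if the sets are reordered, or if relaxed, simultaneous or remotest-set projections are used. We then determine which control sequences can replace the cyclic one for all families. A control without immediate repetitions can do so if and only if, for large $n$, the number of complete passes through the family in its first $n$ steps is at least proportional to $n$. The invariance extends to the double inertial extragradient method of Patel and Shukla, provided the operator is of convex gradient type and each mapping is either proximal or quasi-nonexpansive with a linear error bound.

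*2010 Mathematics Subject Classification:* 47H09, 47J25, 65K15.

*Key words and phrases:* Cyclic projections, control sequence, norm convergence, quasi-nonexpansive mapping, variational inequality.

## 1. Introduction

Problems with many constraints are often solved by treating one constraint at a time. Every such method needs a rule, called a control, which selects the next constraint. In infinite dimensions the iterates may converge weakly without converging in norm, and one would like to know whether the control is responsible.

Let $\Sigma$ be a real Hilbert space, let $\mathcal E\subset\Sigma$ be nonempty, closed and convex, and let $G,\Phi_1,\dots,\Phi_m:\Sigma\to\Sigma$. Write $F(\Phi_i)$ for the fixed point set of $\Phi_i$, and $VI(\mathcal E,G)$ for the set of $\zeta^*\in\mathcal E$ with $\langle G(\zeta^*),\zeta-\zeta^*\rangle\ge0$ for all $\zeta\in\mathcal E$. The problem is to find a point of
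$$\Omega=VI(\mathcal E,G)\cap\bigcap_{i=1}^mF(\Phi_i).$$

The classical case is that of projections onto closed convex sets. Cyclic projections converge weakly by a theorem of Bregman [6], and in norm for subspaces by a theorem of Halperin [9]. Hundal [10] found two convex sets for which norm convergence fails, and his example was adapted to averaged projections in [3]. Bauschke and Tung [4] gave examples in which the Cesàro means also fail to converge in norm.

For subspaces, Sakai [17] extended Halperin's theorem to controls with bounded gaps, and Melo, da Cruz Neto and de Brito [12] extended it to a class of controls of full measure. Some restriction on the control is needed already for three subspaces; see [11]. Borodin and Kopecká [5] proved norm convergence of remote projections onto quasi-symmetric convex sets. These positive results all rest on linearity or symmetry of the sets.

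Another line of work compares two methods without deciding whether either converges in norm. Passty [14] and Güler [8] compared the semigroup of a monotone operator with its proximal discretization. The underlying notion of an almost-orbit is due to Miyadera and Kobayasi [13]; see the survey [16]. There both methods are generated by one operator, whereas a change of control changes the operator being iterated.

Recently, Patel and Shukla [15] extended a method of Singh and Chandok [18] to finite families of quasi-nonexpansive mappings. Their algorithm combines two inertial extrapolations, Tseng's step [19] and a cyclic control, and their theorem concerns weak convergence. This suggests a question which, to our knowledge, has not been considered even for projections:

*If the cyclic method converges in norm from every starting point on a given problem, which other controls are guaranteed to do so?*

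Let $N(n)$ be the number of complete passes that a control makes through the family in its first $n$ steps. Our contributions are as follows.

1. For arbitrary intersecting closed convex sets, all controls with $\liminf N(n)/n>0$ give the same answer, and so do the simultaneous and remotest-set methods (Theorem 3.4).
2. For exact projections and controls without immediate repetitions, this condition is also necessary. Any other such control fails on a family of $m-1$ subspaces and one cone on which cyclic projections always converge in norm (Theorem 3.5).
3. Under Condition 3.1, norm convergence of the algorithm of [15] from every starting point is independent of the control and of the inertial, relaxation and step size parameters. It can be tested near a single solution (Theorem 3.3). The condition allows operators of convex gradient type, proximal mappings, and possibly discontinuous quasi-nonexpansive mappings with a linear error bound.
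4. Mappings with a linear error bound matter only through their fixed point sets. This is false for weaker error bounds (Example 4.3).

In all cases covered by Theorems 3.3 and 3.4, the difference between the iterates and their Cesàro means tends to zero in norm. Thus the phenomenon of [4] occurs whenever norm convergence fails.

Section 2 contains the definitions and comparison lemmas. Section 3 presents the algorithm and the theorems. Section 4 constructs the examples, one of which completes the proof of Theorem 3.5.

## 2. Preliminaries

For a nonempty closed convex set $C$, let $P_C$ be the metric projection and $d_C$ the distance function. We refer to [2] for standard facts of convex analysis.

**Lemma 2.1.** *For $x,z\in\Sigma$ and $\alpha\in[0,2]$,*
$$\|x+\alpha(P_Cx-x)-z\|^2\le\|x-z\|^2-\alpha(2-\alpha)d_C(x)^2+2\alpha\, d_C(x)d_C(z).$$

*Proof.* Writing $x-z=(x-P_Cx)+(P_Cx-P_Cz)+(P_Cz-z)$ gives $\langle x-P_Cx,x-z\rangle\ge d_C(x)^2-d_C(x)d_C(z)$. Now expand the square. □

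**Definition 2.2.** Let $F(\Phi)\ne\emptyset$. A convex function $\psi:\Sigma\to[0,\infty)$ is a *merit function* for $\Phi$ if $\psi^{-1}(0)=F(\Phi)$, $\sqrt\psi$ is 1-Lipschitz, and for every $\delta>0$ there is $\kappa\geq1$ such that
$$\|\Phi(x)-z\|^2+\kappa^{-1}\psi(x)\le\|x-z\|^2+\delta\|x-\Phi(x)\|^2+\kappa\psi(z),\qquad\forall x,z\in\Sigma.\tag{1}$$

**Lemma 2.3.** (i) *Let $\Phi$ be quasi-nonexpansive, that is, $C=F(\Phi)\neq\emptyset$ and $\|\Phi(x)-p\|\le\|x-p\|$ for all $x\in\Sigma$, $p\in C$. Suppose it has a linear error bound $d_C(x)\le\kappa_0\|x-\Phi(x)\|$ on $\Sigma$. Then $d_C^2$ is a merit function for $\Phi$.*

(ii) *Let $\psi$ be convex, with minimum $0$ and 1-Lipschitz gradient. Then $\psi$ is a merit function for $\Phi=I-\nabla\psi$. In particular, every proximal mapping with a fixed point has a merit function.*

*Proof.* (i) The set $C$ is closed and convex. Quasi-nonexpansiveness at $P_Cz$ gives
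$$\|\Phi(x)-z\|^2-\|x-z\|^2\le2\|x-\Phi(x)\|d_C(z)\le\delta\|x-\Phi(x)\|^2-\frac{\delta}{2\kappa_0^2}d_C(x)^2+\frac2\delta d_C(z)^2.$$

(ii) We have $\|\nabla\psi\|^2\le2\psi$, so $\sqrt\psi$ is 1-Lipschitz. The standard inequality $\psi(z)\ge\psi(x)+\langle\nabla\psi(x),z-x\rangle+\frac12\|\nabla\psi(x)-\nabla\psi(z)\|^2$ yields
$$\|\Phi(x)-z\|^2-\|x-z\|^2\le2\psi(z)-2\psi(x)+4\sqrt{\psi(x)\psi(z)}\le6\psi(z)-\psi(x).$$
For a proximal mapping, take the Moreau envelope minus its minimum. □

A *control* is a sequence $\{i(n)\}_{n\ge1}$ in $\{1,\dots,m\}$. A *round* is an interval of integers on which it takes all $m$ values. Let $N(n)$ be the largest number of disjoint rounds in $[1,n]$. The control has *positive density* if $\liminf N(n)/n>0$.

Cyclic controls and controls with bounded gaps have positive density. By the law of large numbers, so does almost every sequence of independent draws from a fixed distribution that charges every index. The idea of counting short rounds also appears in [12].

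**Lemma 2.4.** *For a control of positive density there is an integer $M$ such that, for every integer $T\geq1$, the interval $[T,MT)$ contains $T$ disjoint rounds of length at most $M$.*

*Proof.* Let $c>0$ be such that $N(n)\ge2cn$ for $n\ge n_0$. Choose $M\ge1/c$ so large that $n=MT-1$ satisfies $n\ge n_0$ and $cn\ge2T$ for all $T\geq1$. Among $N(n)$ disjoint rounds in $[1,n]$, at most $cn$ are longer than $1/c$, and fewer than $T$ meet $[1,T)$. □

In the rest of this section, $f:\Sigma\to[0,\infty)$ is convex and continuous, and $f^{-1}(0)\neq\emptyset$.

**Definition 2.5.** (i) A sequence $\{w_j\}_{j\ge j_0}$ is an *$f$-chain* if there are an integer $R\ge2$, a number $A\ge1$ and numbers $b_j\ge0$ such that $\sum_j(R^jf(w_j)+b_j)<\infty$ and
$$\|w_{j+1}-z\|^2\le\|w_j-z\|^2+AR^jf(z)+b_j,\qquad\forall z\in\Sigma.\tag{2}$$
We say that $f$ has *property* (N) if every $f$-chain converges in norm.

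(ii) Let $K\ge2$ be an integer. A sequence $\{z_n\}_{n\ge1}$ is a *$K$-descent sequence* if there are $q_n,s_n\ge0$ and $\gamma_n\ge1$ with the following properties.

- (D1) For all $n$ and all $z\in\Sigma$,
$$\|z_{n+1}-z\|^2+q_{n+1}+s_n\le\gamma_n(\|z_n-z\|^2+q_n)+Kf(z).$$
- (D2) For every integer $T\geq1$ there is $n\in[T,KT)$ with $Tf(z_n)\le K\sum_{T\le l<KT}s_l$.
- (D3) $q_{n+1}\le Ks_n$ for all $n$, $\gamma_n=1$ for all large $n$, and $\prod_n\gamma_n\le K$.

Property (N) refers to no algorithm, and it is unchanged when $f$ is replaced by a function lying between two positive multiples of $f$.

For a descent sequence put $V_n(z)=(\gamma_1\cdots\gamma_{n-1})^{-1}(\|z_n-z\|^2+q_n)$. Then
$$V_{n+1}(z)+K^{-1}s_n\le V_n(z)+Kf(z),\qquad\|z_n-z\|^2\le KV_n(z).\tag{3}$$

**Lemma 2.6.** *Every descent sequence converges weakly to a zero of $f$, and $\|z_n-\frac1n\sum_{k\le n}z_k\|\to0$. If $f$ has property* (N)*, the sequence converges in norm.*

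*Proof.* Taking a zero of $f$ in (3), we see that $\{z_n\}$ is bounded and $\sum s_n<\infty$. Hence $\sum q_n<\infty$. Let $n_j$ be given by (D2) for $T=K^j$, and put $w_j=z_{n_j}$. Then $\sum K^jf(w_j)<\infty$. For large $j$ and $n_j\le n\le n_{j+1}$, (D1) gives
$$\|z_n-z\|^2\le\|w_j-z\|^2+K^{j+3}f(z)+q_{n_j}.$$
The choice $n=n_{j+1}$ shows that $\{w_j\}$ is an $f$-chain. The choice $z=w_j$ shows that
$$\max_{n_j\le n\le n_{j+1}}\|z_n-w_j\|\to0.\tag{4}$$

By (2), $\|w_j-p\|$ converges for every zero $p$ of $f$. Every weak cluster point of $\{w_j\}$ is a zero of $f$, so $\{w_j\}$ converges weakly by Opial's lemma. By (4), weak and norm convergence pass from $\{w_j\}$ to $\{z_n\}$. Finally, (4) implies $\max_{\delta n\le k\le n}\|z_k-z_n\|\to0$ for every $\delta\in(0,1)$. Together with boundedness, this proves the assertion on means. □

The next lemma is the converse. Its first step is analogous to Bruck's observation [7] that convex combinations of orbits of a nonexpansive mapping are asymptotically orbits.

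**Lemma 2.7.** *Suppose $f$ does not have property* (N)*. Let $K\ge2$ be an integer and let $U$ be an open neighbourhood of a zero $p$ of $f$. Then $U$ contains an open ball $B$ such that no $K$-descent sequence with $z_1\in B$ and $q_1=0$ converges in norm.*

*Proof.* Let $\{w_j\}$ be an $f$-chain that does not converge in norm. By (2), it is bounded, and the numbers $b_j'=\|w_j-p\|^2-\|w_{j+1}-p\|^2+b_j$ are nonnegative and summable. For $\tau\in(0,1)$ we have $f(p+\tau(w-p))\le f(w)$ and
$$\|p+\tau(w-p)-z\|^2=\tau\|w-z\|^2+(1-\tau)\|p-z\|^2-\tau(1-\tau)\|w-p\|^2.$$
Hence $\{p+\tau(w_j-p)\}$ is an $f$-chain with errors $b_j+b_j'$. So we may assume that the chain lies in $U$.

Taking $z=w_j$ in (2) gives $\|w_{j+1}-w_j\|\to0$. Thus, for any fixed $l\geq1$, $\{w_{lj}\}$ is again a nonconvergent $f$-chain, with $R^l$ in place of $R$. So we may also assume $R\ge K$.

Fix an integer $D\ge AK^2$ and put $T_j=DR^j$. Let $\{z_n\}$ be a $K$-descent sequence with $q_1=0$, and let $n_j\in[T_j,KT_j)\subset[T_j,T_{j+1})$ be given by (D2). By (2),
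$$V_{n_j}(w_{j+1})-V_{n_j}(w_j)\le AR^jf(z_{n_j})+b_j\le K^{-1}\sum_{T_j\le l<T_{j+1}}s_l+b_j.\tag{5}$$
Fix $J$. Apply (3) with $z=w_J$ for $n<n_J$, and with $z=w_j$ for $n_{j-1}\le n<n_j$, $j>J$. Use (5) at each change of $z$, and sum up to time $T_k$, where $k>J$. The sums of $s_l$ in (5) are absorbed by the left side of (3). Each $w_j$ is used for fewer than $KT_j$ steps, so
$$K^{-1}\|z_{T_k}-w_k\|^2\le\|z_1-w_J\|^2+\sum_{j\ge J}\big(K^2DR^jf(w_j)+b_j\big).$$
Put $a=\limsup_{j,k\to\infty}\|w_j-w_k\|>0$. If $J$ is large and $z_1$ lies in a small ball around $w_J$, then $\|z_{T_k}-w_k\|\le a/3$ for all $k>J$. Hence $\{z_n\}$ is not a Cauchy sequence. □

**Lemma 2.8.** *Let $\Pi_k$ be orthogonal projections of finite rank converging pointwise to $I$. If $f(\Pi_kz)\le Cf(z)$ for some constant $C$ and all $k$ and $z$, then $f$ has property* (N).

*Proof.* For an $f$-chain, (2) with $z=\Pi_kw_j$ gives
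$$\|(I-\Pi_k)w_{j+1}\|^2\le\|(I-\Pi_k)w_j\|^2+ACR^jf(w_j)+b_j.$$
The added terms are summable and independent of $k$. Therefore $\sup_j\|(I-\Pi_k)w_j\|\to0$ as $k\to\infty$, and the bounded sequence $\{w_j\}$ has a norm cluster point $p$. Since $f(p)=0$, the sequence $\|w_j-p\|$ converges, and its limit must be zero. □

## 3. Main Results

**Condition 3.1.**

- (C1) $G$ is $L$-Lipschitz on $\Sigma$, with $L>0$. There are $\kappa\ge1$ and a lower semicontinuous convex function $\varphi:\mathcal E\to[0,\infty)$, vanishing exactly on $VI(\mathcal E,G)$, such that
$$\langle G(\xi),\xi-y\rangle\ge\kappa^{-1}\varphi(\xi)-\kappa\varphi(y),\qquad\forall\xi,y\in\mathcal E.$$
- (C2) Each $\Phi_i$ has a merit function $\psi_i$.
- (C3) $\Omega\ne\emptyset$.
- (C4) For some $\varepsilon>2$ and $\beta>0$, we have $0\le\mu<1-\sqrt{2/\varepsilon}$, $\ \mu\le\lambda_n\le1$ and $\beta\le\beta_n\le\frac1{1+\varepsilon}$.
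- (C5) The control has positive density.

Put $\psi_0(z)=\inf_{y\in\mathcal E}\{\varphi(y)+\|z-y\|^2\}$ and $f=\psi_0+\psi_1+\dots+\psi_m$. Then $\psi_0$ is convex, $\sqrt{\psi_0}$ is 1-Lipschitz, and $f^{-1}(0)=\Omega$.

**Algorithm 3.2** ([15], with a general control). *Take $\rho\in(0,1)$, $\sigma_1>0$, a summable sequence $\nu_n\ge0$, and $\zeta_0,\zeta_1\in\Sigma$.*

*Step 1. Compute*
$$\varpi_n=\zeta_n+\mu(\zeta_n-\zeta_{n-1}),\qquad\eta_n=\zeta_n+\lambda_n(\zeta_n-\zeta_{n-1}),\qquad\xi_n=P_{\mathcal E}(\eta_n-\sigma_nG(\eta_n)),$$
$$\sigma_{n+1}=\min\Big\{\sigma_n+\nu_n,\ \frac{\rho\|\eta_n-\xi_n\|}{\|G(\eta_n)-G(\xi_n)\|}\Big\},$$
*where the quotient is $+\infty$ if its denominator vanishes.*

*Step 2. Compute*
$$\omega_n=\xi_n-\sigma_n(G(\xi_n)-G(\eta_n)),\qquad\zeta_{n+1}=(1-\beta_n)\varpi_n+\beta_n\Phi_{i(n)}(\omega_n).$$

**Remark 3.1.** (R1) We call operators satisfying (C1) of convex gradient type. They include the Lipschitz operators $G(\zeta)=a(\zeta)\nabla g(\zeta)$, where $g$ is convex and attains its minimum on $\mathcal E$, and $a$ lies between two positive constants. Take $\varphi=g-\min_{\mathcal E}g$. Such operators are pseudo-monotone but need not be monotone. The operator $\zeta+\sin\zeta$ and the mapping $\frac\zeta2\cos\frac1\zeta$ of [15, Example 4.2] satisfy (C1) and (C2).

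(R2) Condition (C4) contains the parameter range of [15], where we read the undefined $\theta_1$ as $\lambda_1$. We do not need $\lambda_n$ or $\beta_n$ to be monotone.

(R3) By induction, $\underline\sigma:=\min\{\sigma_1,\rho/L\}\le\sigma_n\le\overline\sigma:=\sigma_1+\sum\nu_n$.

**Theorem 3.3.** *Under Condition 3.1, every sequence generated by Algorithm 3.2 converges weakly to a point of $\Omega$, and $\|\zeta_n-\frac1n\sum_{k=1}^n\zeta_k\|\to0$. Moreover, the following are equivalent.*

(a) *$f$ has property* (N).

(b) *$\{\zeta_n\}$ converges in norm for all $\zeta_0,\zeta_1$.*

(c) *$\{\zeta_n\}$ converges in norm for all $\zeta_0=\zeta_1$ in a dense subset of some neighbourhood of some point of $\Omega$.*

*In particular,* (b) *holds either for all admissible parameters and controls or for none. If the $\Phi_i$ are quasi-nonexpansive with linear error bounds, then* (b) *depends on them only through the sets $F(\Phi_i)$.*

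*Proof.* We construct a descent sequence from $\{\zeta_n\}$. Below, $c$ and $C$ denote positive constants that do not depend on $n$, $z$, $\zeta_0$ or $\zeta_1$.

*Step 1: the inertial terms.* Put $d_n=\zeta_n-\zeta_{n-1}$, $r_n=\eta_n-\Phi_{i(n)}(\omega_n)$ and $a_n=(1-\beta_n)\mu+\beta_n\lambda_n$. Then
$$d_{n+1}=(1-\beta_n)\mu d_n+\beta_n(\lambda_nd_n-r_n)=a_nd_n-\beta_nr_n.\tag{6}$$
Let $\Upsilon=\varepsilon(1-\mu)$. By (C4), $\Upsilon^2>2\varepsilon>4$ and $\mu\le a_n\le1-\Upsilon/(1+\varepsilon)$. Following Attouch and Cabot [1], put $c_n=\sum_{k\ge n}a_n\cdots a_k$. Then $c_n=a_n(1+c_{n+1})$ and $1+c_n\le(1+\varepsilon)/\Upsilon$, so
$$\Upsilon-2c_n\ge\frac{\Upsilon^2-2\varepsilon}{\Upsilon}+2-\frac2\Upsilon>1.\tag{7}$$
Define $z_n=\zeta_n+c_nd_n$ and $\tilde\beta_n=\beta_n(1+c_{n+1})\in[\beta,1]$. By (6), $z_{n+1}=z_n-\tilde\beta_nr_n$. Hence, for every $z$,
$$\|z_{n+1}-z\|^2=\|z_n-z\|^2+\tilde\beta_n\big(\|\Phi_{i(n)}(\omega_n)-z\|^2-\|\eta_n-z\|^2\big)-Q_n,\tag{8}$$
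where
$$Q_n=\tilde\beta_n\big(\|r_n\|^2-2\lambda_n\langle r_n,d_n\rangle\big)+c_n^2\|d_n\|^2-(1+c_{n+1})^2\|d_{n+1}\|^2.$$
The identity for the squared norm of the convex combination in (6) gives
$$\begin{aligned}\beta_n\big(\|r_n\|^2-2\lambda_n\langle r_n,d_n\rangle\big)&=\tfrac{1-\beta_n}{\beta_n}\|d_{n+1}-\mu d_n\|^2+\|d_{n+1}\|^2-\big((1-\beta_n)\mu^2+\beta_n\lambda_n^2\big)\|d_n\|^2\\&\ge(\Upsilon+1)\big(\|d_{n+1}\|^2-a_n\|d_n\|^2\big).\end{aligned}$$
Here we used $(1-\beta_n)/\beta_n\geq\varepsilon$, $\mu\le a_n$, and $\|d_{n+1}-\mu d_n\|^2\ge(1-\mu)(\|d_{n+1}\|^2-\mu\|d_n\|^2)$.

The numbers $u_n=c_n(\Upsilon+1-c_n)$ are nonnegative and bounded, and we obtain
$$Q_n\ge(u_{n+1}+\Upsilon-2c_{n+1})\|d_{n+1}\|^2-u_n\|d_n\|^2.$$
Put $q_n=(u_n+\frac12)\|d_n\|^2$. By (7),
$$Q_n\ge q_{n+1}-q_n+\tfrac12\big(\|d_n\|^2+\|d_{n+1}\|^2\big).\tag{9}$$

*Step 2: one iteration.* Put $\varrho_n^2=\|d_n\|^2+\|d_{n+1}\|^2+\|\eta_n-\xi_n\|^2$. By (6) and the Lipschitz continuity of $G$,
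$$\operatorname{diam}\{z_n,z_{n+1},\zeta_n,\eta_n,\xi_n,\omega_n,\Phi_{i(n)}(\omega_n)\}\le C\varrho_n.\tag{10}$$
We have the identity
$$\|\omega_n-z\|^2=\|\eta_n-z\|^2-\|\eta_n-\xi_n\|^2+\|\omega_n-\xi_n\|^2-2\langle\eta_n-\omega_n,\xi_n-z\rangle.$$
For $y\in\mathcal E$, the definition of $\xi_n$ and (C1) give
$$\langle\eta_n-\omega_n,\xi_n-y\rangle\ge\sigma_n\langle G(\xi_n),\xi_n-y\rangle\ge c\psi_0(\xi_n)-C\varphi(y).$$
Also $2\langle\eta_n-\omega_n,z-y\rangle\le\delta\|\eta_n-\omega_n\|^2+\delta^{-1}\|z-y\|^2$ for $\delta>0$. Taking the infimum over $y$, we get
$$\begin{aligned}\|\omega_n-z\|^2\le{}&\|\eta_n-z\|^2-\|\eta_n-\xi_n\|^2+\|\omega_n-\xi_n\|^2+\delta\|\eta_n-\omega_n\|^2\\&-c\psi_0(\xi_n)+(C+\delta^{-1})\psi_0(z).\end{aligned}\tag{11}$$
Fix $\rho'\in(\rho,1)$, and call $n$ *exceptional* if $\|\omega_n-\xi_n\|>\rho'\|\eta_n-\xi_n\|$. Combine (8), (9), (11) and (1). By (10), the terms with the factor $\delta$ add up to at most $C\delta\varrho_n^2$. For a sufficiently small fixed $\delta$ we therefore obtain
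$$\|z_{n+1}-z\|^2+q_{n+1}+s_n\le\|z_n-z\|^2+q_n+Cf(z)+C\,\mathbf 1_{\{n\text{ exceptional}\}}\|\eta_n-\xi_n\|^2,\tag{12}$$
where $s_n=c\big(\varrho_n^2+\psi_0(\xi_n)+\psi_{i(n)}(\omega_n)\big)$. Clearly $q_{n+1}\le Cs_n$.

*Step 3: exceptional indices.* If $n$ is exceptional, then $\sigma_{n+1}<(\rho/\rho')\sigma_n$, so the step size drops by at least $(1-\rho/\rho')\underline\sigma$. The sum of all drops is at most $\overline\sigma$. Hence there are at most $C$ exceptional indices.

Let $y\in\mathcal E$ and $v=y-P_{\mathcal E}(y-\sigma_nG(y))$, so that $\langle G(y),v\rangle\ge\|v\|^2/\overline\sigma$. Put $\theta=\min\{1,1/(2L\overline\sigma)\}$. Applying (C1) to $\xi=y-\theta v\in\mathcal E$ gives
$$\kappa\varphi(y)\ge\theta\langle G(\xi),v\rangle\ge\frac{\theta}{2\overline\sigma}\|v\|^2.$$
The mapping $I-P_{\mathcal E}(I-\sigma_nG)$ is $(2+\overline\sigma L)$-Lipschitz, so $\|\eta_n-\xi_n\|^2\le C(\|\eta_n-y\|^2+\varphi(y))$. Since $\|\eta_n-z_n\|^2\le Cq_n$, taking the infimum over $y$ yields
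$$\|\eta_n-\xi_n\|^2\le C\big(\|z_n-z\|^2+q_n+\psi_0(z)\big),\qquad\forall z\in\Sigma.$$
Thus (12) gives (D1) and (D3), with $\gamma_n=1+C$ at exceptional indices and $\gamma_n=1$ elsewhere.

*Step 4: the control.* By Lemma 2.4, each interval $[T,MT)$ contains a round $J$ of length at most $M$ with $T\sum_{l\in J}s_l\le\sum_{T\le l<MT}s_l$. Let $n=\min J$. Each $\sqrt{\psi_i}$ is 1-Lipschitz, and every index occurs in $J$. Hence (10) gives $f(z_n)\le C\sum_{l\in J}s_l$, which proves (D2).

So $\{z_n\}$ is a $K$-descent sequence, with $K$ independent of the starting points. Since $\sum s_n<\infty$, (10) gives $\|z_n-\zeta_n\|\to0$. Lemma 2.6 now proves the first assertion and (a)⇒(b). The implication (b)⇒(c) is trivial. If $\zeta_0=\zeta_1$, then $z_1=\zeta_1$ and $q_1=0$, so Lemma 2.7 gives (c)⇒(a). The last assertion follows from Lemma 2.3(i). □

Condition (C4) excludes the classical projection methods, but the same lemmas apply to them directly.

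**Theorem 3.4.** *Let $C_1,\dots,C_m\subset\Sigma$ be closed convex sets with a common point. Consider the following methods.*

- (P1) *$z_{n+1}=z_n+\alpha_n(P_{C_{i(n)}}z_n-z_n)$, where the control has positive density and $\alpha_n\in[\delta,2-\delta]$ for some $\delta\in(0,1]$.*
- (P2) *$z_{n+1}=\sum_i\pi_iP_{C_i}z_n$, where $\pi_i>0$ and $\sum_i\pi_i=1$.*
- (P3) *$z_{n+1}$ is the projection of $z_n$ onto a set of the family farthest from $z_n$, with any rule for ties.*

*Each such method converges in norm from every starting point if and only if $f=\sum_id_{C_i}^2$ has property* (N)*. If* (N) *fails, each method fails on some open ball of starting points inside every neighbourhood of every common point. In all cases $\|z_n-\frac1n\sum_{k\le n}z_k\|\to0$.*

*Proof.* Take $q_n=0$ and $\gamma_n=1$. For (P1), and for (P3) with $\delta=1$, Lemma 2.1 gives
$$\|z_{n+1}-z\|^2+s_n\le\|z_n-z\|^2+\frac8\delta f(z),\qquad s_n=\frac\delta2d_{C_{i(n)}}(z_n)^2.$$
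For (P2), convexity of the squared norm gives the same inequality with $\delta=1$ and $s_n=\frac12\sum_i\pi_id_{C_i}(z_n)^2$.

For (P2) and (P3) we have $f(z_n)\le Cs_n$, which implies (D2). For (P1) we have $\|z_{n+1}-z_n\|^2\le Cs_n$, and (D2) follows as in Step 4 above. So each method produces $K$-descent sequences, with $K$ independent of $z_1$. Apply Lemmas 2.6 and 2.7. □

Since projections are idempotent, immediate repetitions in a control have no effect and may be deleted.

**Theorem 3.5.** *Let $m\ge3$, and let $\{i(n)\}$ be a control with $i(n+1)\ne i(n)$ for all $n$. The following are equivalent.*

(a) *The control has positive density.*

(b) *For every family of $m$ intersecting closed convex sets in a real Hilbert space, the iteration $z_{n+1}=P_{C_{i(n)}}z_n$ converges in norm from every starting point if and only if cyclic projections do.*

(c) *For every family in $\ell^2$ consisting of $m-1$ closed subspaces and one closed convex cone, in any order, norm convergence of cyclic projections from every starting point implies the same for $z_{n+1}=P_{C_{i(n)}}z_n$.*

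*Proof.* Theorem 3.4 gives (a)⇒(b), and (b)⇒(c) is trivial. If (a) fails, then Examples 4.1 and 4.2 below give a family that violates (c). □

## 4. Examples

We first construct a class of families with property (N). We then show that, within this class, any control not of positive density can fail, and so can a mapping with a weaker error bound. The device of following quarter circles from one basis vector to the next is Hundal's [10]. We add constraints that obstruct this motion, but only when all $m$ sets are used together.

**Example 4.1.** Let $\{e_k\}$ be the standard basis of $\ell^2$. Divide the $k$th quarter circle, from $e_k$ to $e_{k+1}$, into $2^{k+12}$ equal arcs. List all division points in order as $v_0=e_1,v_1,v_2,\dots$, and put $\delta_l=\|v_l-v_{l+1}\|^2$. Then
$$\sum_l\delta_l<10^{-3},\qquad\langle v_j,v_l-v_{l+1}\rangle\le0\quad\text{for }j>l.\tag{13}$$
Define $\ell_k$ by $v_{\ell_k}=e_{2k+1}$ for $k\geq0$. For $k\ge1$, put $\Lambda_k=\{\ell_{k-1},\dots,\ell_k-1\}$ and $\Gamma_k=\prod_{l\in\Lambda_k}\delta_l$. Let $\theta_k$ be any positive numbers with
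$$\theta_1\le1,\qquad\theta_{k+1}\le\Gamma_k\theta_k.\tag{14}$$
For $l\in\Lambda_k$, put $\tau_l=\theta_k\prod_{\ell_{k-1}\le j<l}\delta_j$ and $\alpha_l=\tau_l\delta_l$. Both sequences decrease to zero, $\tau_{l+1}\le\alpha_l$, and $\alpha_{\ell_k-1}=\Gamma_k\theta_k$. Define
$$h(x)=\sup_l\tau_l\langle x,v_l-v_{l+1}\rangle,\qquad\Theta x=\sum_k\theta_k\langle x,e_{2k}\rangle e_k.$$
The function $h$ is nonnegative, sublinear and 1-Lipschitz. By (13) and $\|v_l\|=1$,
$$h(v_l)\le\alpha_l,\qquad\|x-v_{l+1}\|^2\le\|x-v_l\|^2+2h(x)/\tau_l.\tag{15}$$

Let $m\geq3$ and $\Sigma=\ell^2\times\mathbb R\times(\ell^2)^{m-1}$, which is isometric to $\ell^2$. Write its points as $z=(x,t,y)$ with $y=(y_1,\dots,y_{m-1})$, and put
$$\begin{aligned}C_1&=\{t=0,\ y_1=\Theta x\},\\C_i&=\{t=0,\ y_i=y_{i-1}\}\qquad(1<i<m),\\C_m&=\{t\ge h(x),\ y_{m-1}=0\}.\end{aligned}$$
These are $m-1$ closed subspaces and a closed convex cone.

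*The function $f=\sum_id_{C_i}^2$ has property* (N). To see this, note that $f$ lies between two positive multiples of
$$h(x)^2+t^2+\|\Theta x\|^2+\|y\|^2.$$
For the upper bound, each set contains a point within $h(x)+\|\Theta x\|$ of $(x,0,0)$. For the lower bound, each of $|t|$, $[h(x)-t]_+$, $\|y_1-\Theta x\|$, $\|y_i-y_{i-1}\|$ and $\|y_{m-1}\|$ is 2-Lipschitz and vanishes on one of the sets.

Let $\Pi_k$ retain the first $2k-1$ coordinates of $x$, the coordinate $t$, and the first $k$ coordinates of each $y_i$. Consider its effect on the terms defining $h$. Those from the first $2k-2$ quarter circles are unchanged. Those from the next one change by at most $\theta_k|\langle x,e_{2k}\rangle|\leq\|\Theta x\|$. All later terms become zero. Hence $f(\Pi_kz)\le Cf(z)$, and Lemma 2.8 applies.

By Theorem 3.4, cyclic projections onto these sets, in any order, converge in norm from every starting point.

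**Example 4.2.** Let a control have no immediate repetitions, and suppose $\liminf N(n)/n=0$. *We choose $\theta_k$ in Example 4.1 so that the sequence $z_{n+1}=P_{C_{i(n)}}z_n$ with $z_1=(e_1,0,0)$ does not converge in norm.*

Let $S(T)$ count the occurrences of $m$ among $i(1),\dots,i(T)$. After relabelling the indices, there is a sequence of times $T\to\infty$ along which $N(T)/T\to0$ and $S(T)\ge T/m$. Choose $T_1<T_2<\cdots$ from this sequence, and put
$$\theta_k=\Gamma_k^{-1}S(T_k)^{-1/2}.$$
Taking each $T_k$ large enough, we obtain (14) and
$$4m\theta_k^2\big(2N(T_k)+\ell_k\big)\le2^{-k}/100.\tag{16}$$
In particular $S(T_k)\ge2\ell_k$.

Write $z_n=(x_n,t_n,y^{(n)})$. Since $0$ lies in every set, $\|z_n\|\le1$. Moreover,
$$|\langle y_i^{(n)},e_k\rangle|\le\theta_k\qquad\text{for all }i,k,n.\tag{17}$$
Indeed, a projection changes $y$ only by setting $y_1=\Theta x_{n+1}$, by averaging two components, or by setting $y_{m-1}=0$.

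Split the positive integers successively into maximal intervals on each of which the control omits some index. Such an interval, together with the next integer, is a round. Every second one of these rounds gives a disjoint collection. Hence there is a sequence $j(n)\ne i(n)$ which changes value at most $2N(T)$ times in $[1,T]$, for every $T$.

We compare $z_n$ with a moving target
$$Z(l,j)=(v_l,0,\bar y),\qquad\bar y_i=\Theta v_l\ \ (i<j),\qquad\bar y_i=0\ \ (i\ge j).$$
It satisfies the equation involving $y$ in the definition of $C_i$ for every $i\ne j$. Start with $l=0$ and $j=j(1)$, so that the target is $z_1$. Just before the $n$th projection, set $j=j(n)$, and then raise $l$ by one if $h(x_n)<6\alpha_l$.

Let $W$ be the squared distance between the current iterate and the current target. It starts at zero and changes as follows.

1. A change of $j$ while $l\in\Lambda_k$ affects only the $k$th coordinates of the $\bar y_i$, which lie in $[0,\theta_k]$. By (17), it increases $W$ by at most $4m\theta_k^2$.
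2. Raising $l\in\Lambda_k$ to $l+1$ increases $W$ by at most $12\delta_l+4m\theta_k^2$, by (15) and (17).
3. A projection with $i(n)<m$ does not increase $W$, because the target lies in $C_{i(n)}$.
4. Suppose $i(n)=m$. Then $t_n=0$, since there are no immediate repetitions. The set $C_m$ is the product of $H=\operatorname{epi}h$ and a subspace containing $\bar y$, so we can apply Lemma 2.1 to $H$. If $l$ has just been raised to $l+1$, the projection increases $W$ by at most $\alpha_{l+1}^2\le\delta_l$. Otherwise $d_H(x_n,0)\ge h(x_n)/2\ge3\alpha_l$ and $d_H(v_l,0)\le\alpha_l$, so it decreases $W$ by at least $3\alpha_l^2$.

We claim that $l\ge\ell_k$ at the $T_k$th projection, for every $k$. Suppose not, and take the least $k$ for which this fails. For each $k'\le k$, up to time $T_k$, the target is changed at most $2N(T_{k'})+\ell_{k'}$ times while $l\in\Lambda_{k'}$. By (13) and (16), the total increase of $W$ up to that time is at most
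$$13\sum_l\delta_l+\sum_{k'}2^{-k'}/100<\frac1{16}.\tag{18}$$
On the other hand, at least $S(T_k)-\ell_k\ge S(T_k)/2$ projections each decrease $W$ by at least $3(\Gamma_k\theta_k)^2=3/S(T_k)$. This contradicts $W\ge0$ and proves the claim.

It follows that (18) bounds $W$ at all times, and that $l$ runs through all nonnegative integers. So $\{x_n\}$ comes within $1/4$ of every $e_k$, and it is not a Cauchy sequence. This completes the proof of Theorem 3.5.

**Example 4.3.** Let $\chi:[0,\infty)\to[0,\infty)$ be nondecreasing and 1-Lipschitz, vanish only at $0$, and satisfy $\liminf_{s\downarrow0}\chi(s)/s=0$. For instance, $\chi(s)$ may equal $s^{1+a}$ with $a>0$, or $s/\log(1/s)$, near zero. In Example 4.1 take $m=3$, and choose $\theta_k$ satisfying (14) and $\chi(\theta_k)\le\Gamma_k^2\theta_k$.

Let $G=0$, $\mathcal E=\Sigma$, $\Phi_2=P_{C_2}$ and $\Phi_3=P_{C_3}$. With $\Phi_1=P_{C_1}$, Algorithm 3.2 always converges in norm under (C4) and (C5). Now take instead
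$$\Phi_1=I-\nabla\psi_1,\qquad\psi_1(z)=\int_0^{d_{C_1}(z)}\chi(s)\,ds.$$
The function $\psi_1$ is convex with 1-Lipschitz gradient. So $\Phi_1$ is firmly nonexpansive, $F(\Phi_1)=C_1$, and $\|z-\Phi_1(z)\|=\chi(d_{C_1}(z))$. *For every admissible choice of parameters and control, norm convergence now fails from some starting point.*

By Lemma 2.3 and Theorem 3.3, it suffices to find a nonconvergent chain for $f=\psi_1+d_{C_2}^2+d_{C_3}^2$. Note that $h(x)^2\le Cf(z)$. Put $B_l=1/(\tau_l^2\delta_l)=\delta_l/\alpha_l^2$, so that $B_{l+1}\ge2B_l$. Let $l(j)$ be the least $l$ with $2^j\le B_l$, and put $w_j=(v_{l(j)},0,0)$.

The index $l(j)$ tends to infinity in steps of at most one, so $\{w_j\}$ does not converge in norm. If $l(j)=l$ and $l(j+1)=l+1$, then $B_l<2^{j+1}$, and
$$2h(x)/\tau_l\le B_lh(x)^2+\delta_l\le C2^{j+1}f(z)+\delta_l.$$
With (15), this gives (2) with summable errors. Finally, for $l\in\Lambda_k$,
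$$f(v_l,0,0)\le\theta_k\chi(\theta_k)+\alpha_l^2\le2\alpha_l^2.$$
Therefore $\sum_j2^jf(w_j)\le\sum_l4B_l\alpha_l^2=4\sum_l\delta_l<\infty$, and $\{w_j\}$ is an $f$-chain.

## Conclusion

For finitely many intersecting closed convex sets, norm convergence from every starting point is shared by all the methods of Theorem 3.4. Among controls without immediate repetitions, exactly those of positive density can replace the cyclic order of projections for every family. The invariance also holds for the double inertial extragradient method under Condition 3.1.

These results compare methods over all starting points, and make no claim about one prescribed starting point. Necessity of positive density is proved for exact projections only. General monotone and pseudo-monotone operators, which need not satisfy (C1), are not covered.

## Data Availability

No data were used.
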